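# Identifiability of Sparse Exchangeable Graphs via Void Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgs, Chayes, Cohn, and Holden proved that two integrable $[0,1]$-valued graphons over $\sigma$-finite measure spaces generate the same random graph process, up to isolated vertices and relabeling, exactly when their cut distance is zero. We give a short self-contained proof. The main step is an inequality: the probability that the edge point process misses a given set of finite area is a Lipschitz function of the graphon in the cut metric. It follows from one application of the Mecke formula. The proof needs no optimal coupling, no reduction to Borel feature spaces, and no theorem about dense graph limits. We also reprove the other three theorems of their paper, on convergence of sampled graphs, compactness for uniformly bounded graphons with uniformly regular tails, and exchangeable graph processes with uniformly regular tails. The last of these is obtained without Kallenberg's representation theorem.

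## 1. Introduction

Graphons over $\sigma$-finite measure spaces serve both as limits of sparse graphs and as parameters of random graph models. The models originate in work of Caron and Fox (2017). They were introduced in general by Veitch and Roy (2015) and by Borgs, Chayes, Cohn, and Holden (2018), whose paper we call BCCH.

Let $W$ be a symmetric integrable function with values in $[0,1]$, defined on the square of a $\sigma$-finite space $(S,\mu)$. Vertices arrive as a Poisson process, each carrying a birth time in $\mathbb R_+$ and a feature in $S$. Vertices with features $x$ and $y$ are joined with probability $W(x,y)$. Recording the two birth times of every edge gives a point process $\xi_W$ in the quadrant.

Our main subject is the identifiability theorem (BCCH, Theorem 27), which ties this model to the limit theory: the law of the random graph determines $W$ precisely up to cut distance zero. The harder direction in BCCH is that cut distance zero forces equal laws. Their proof produces an exact coupling of the two graphons. It transfers them to $\mathbb R_+$, takes a weak limit of nearly optimal couplings, and controls the mass that escapes to infinity. The case of finite measure is quoted from the dense theory. Janson (2016) gives another construction of an exact coupling. Borgs, Chayes, Cohn, and Lovász (2018) treat the larger class of graphexes, developing a new metric with its own regularity and counting lemmas. These approaches yield structural information about equivalent graphons that the identifiability theorem does not require, and we do not reprove it.

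For dense graphs this direction is easy, because subgraph densities determine the law and are Lipschitz in the cut metric. In the present setting subgraph densities can be infinite. We replace them with void probabilities, which also determine the law, and show that

$$
\big|\mathbb P(\xi_{W_1}(B)=0)-\mathbb P(\xi_{W_2}(B)=0)\big|\le \tfrac12|B|\,\delta_\square(W_1,W_2) \tag{1}
$$

for every symmetric Borel set $B$ of finite area $|B|$. A void probability is the expectation of a product over pairs of vertices. Differentiating the product singles out one pair, and the remaining factors split into $[0,1]$-valued functions of its two vertices. The cut norm controls exactly such expressions.

Qualitative continuity of the law in the cut metric is known (Janson, 2017; Borgs, Chayes, Cohn, and Lovász, 2018; Borgs, Chayes, Cohn, and Veitch, 2019). It can be reached by truncating the graphons and then counting subgraphs. The inequality (1), which we have not seen elsewhere, needs neither step.

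For the converse direction we prove directly that the sampled graphs converge to $W$. The inequality (1) also lets us recover a graphon from an exchangeable graph process with uniformly regular tails. This step rested on Kallenberg's representation theorem in BCCH (see Kallenberg, 2005, Theorem 9.24).

Section 2 contains the definitions and statements. Appendices A–C give the complete proof of the identifiability theorem, including the needed properties of the cut metric and the convergence of graphon processes. Appendices D–F prove the rest of Theorems 28, 15, and 26 of BCCH, in that order. No result of BCCH is assumed.

**Remark 1.** Several ingredients are borrowed.

- Isolating one edge is the idea of the counting lemma of Lovász and Szegedy (2006). Bollobás, Janson, and Riordan (2010) prove related cut-norm estimates for densities of isolated trees.
- Appendix A glues spaces along a step function as in Janson (2013, Lemma 6.5). Its pairing of unmatched mass is a measure-theoretic form of a swapping argument in BCCH.
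- Appendix C combines the dense sampling argument (Borgs, Chayes, Lovász, Sós, and Vesztergombi, 2008) with a reverse martingale used in BCCH. The embedding in Appendix D and the rounding in Appendix E also come from BCCH.
- Appendix E is a streamlining of known arguments. It uses weak regularity (Frieze and Kannan, 1999; Lovász and Szegedy, 2007), and separates total boundedness from completeness as Janson (2016) does.
- Appendix F follows the graph-limit view of exchangeability of Diaconis and Janson (2008). Random relabeling and the comparison of Bernoulli with Poisson sampling are taken from Veitch and Roy (2016), who start from a process that already has a representation.

## 2. Definitions and Main Results

All graphs are simple and countable, and $e(G)$ is the number of edges of $G$. All measure spaces are $\sigma$-finite, with no further assumption.

### 2.1 Measure-theoretic Preliminaries

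A *coupling* of two measures is a measure on the product space that has them as marginals. Any two measures of equal total mass have a coupling. For finite positive mass, normalize the product. For infinite mass, split finite pieces proportionally and regroup them to write the measures as sums $\sum_k P_k$ and $\sum_k Q_k$ of probability measures, and take $\sum_k P_k\otimes Q_k$.

We use basic measure theory and the elementary properties of Poisson processes, together with the following three facts.

*The Mecke formula* (Last and Penrose, 2017, Chapter 4). If $\Gamma$ is a Poisson process with intensity $m$, then

$$
\mathbb E\sum_{u\ne v\in\Gamma}F(u,v,\Gamma\setminus\{u,v\})=\iint \mathbb E F(u,v,\Gamma)\,dm(u)\,dm(v). \tag{2}
$$

The sum is over ordered pairs. The function $F$ is measurable, and either it is non-negative or the right side is finite for $|F|$.

*Reverse martingale convergence* (Kallenberg, 2002, Chapter 7). If $Y$ is integrable and the $\sigma$-algebras $\mathcal F_n$ decrease to $\mathcal F_\infty$, then $\mathbb E[Y\mid\mathcal F_n]\to\mathbb E[Y\mid\mathcal F_\infty]$ almost surely and in $L^1$.

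*Hoeffding's inequality* (Hoeffding, 1963). If $X$ is a finite sum of independent centered variables lying in intervals of lengths $\ell_i$, then $\mathbb P(|X|\ge r)\le2\exp(-2r^2/\sum_i\ell_i^2)$ for $r>0$.

### 2.2 Graphons and Cut Metric

A *graphon* over $(S,\mu)$ is a symmetric integrable function $W\colon S\times S\to\mathbb R$. Its *cut norm* is

$$
\|W\|_\square=\sup_{X,Y\subseteq S}\Big|\int_{X\times Y}W\Big|=\sup_{\alpha,\beta\le\mu}\Big|\iint W\,d\alpha\,d\beta\Big|. \tag{3}
$$

Here $X,Y$ are measurable sets and $\alpha,\beta$ are measures. The suprema agree because $\alpha$ and $\beta$ have $[0,1]$-valued densities, and optimizing one density at a time leads to indicators.

A *trivial extension* of $W$ is obtained by enlarging $S$ and setting $W=0$ on the new pairs.

**Definition 2.** For graphons $W_i$ over spaces $(S_i,\mu_i)$ of equal total mass, $\delta_\square(W_1,W_2)$ is the infimum, over couplings of $\mu_1$ and $\mu_2$, of the cut norm of $W_1(x_1,y_1)-W_2(x_2,y_2)$. If the masses differ, one first takes trivial extensions of equal total mass.

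A more flexible description is convenient. Let $(\Omega,\nu)$ be a measure space, and let $\phi\colon D\to S$ be measure-preserving, where $D\subseteq\Omega$ is measurable. Put $W^\phi(x,y)=W(\phi(x),\phi(y))$ on $D\times D$ and $W^\phi=0$ elsewhere. We call $W^\phi$ a *copy* of $W$ on $\Omega$.

**Proposition 3.** *The distance $\delta_\square$ does not depend on the choice of extensions. It is a pseudometric, and*

$$
\delta_\square(W_1,W_2)=\inf\|W_1^{\phi_1}-W_2^{\phi_2}\|_\square, \tag{4}
$$

*where the infimum is over all pairs of copies on a common space.*

Write $W^{[t]}$ for the function $W$ over $(S,\mu/t)$. The *stretched* version of $W$ is $W^{[a]}$ with $a=\|W\|_1^{1/2}$, or the zero graphon if $a=0$. The *stretched cut distance* $\delta^s_\square$ is the cut distance between stretched versions. It is unaffected by rescaling either measure.

We identify a graph having finitely many edges with its adjacency function over counting measure. Thus $G^{[t]}$ gives each vertex mass $1/t$. Adding isolated vertices produces a copy, and so does representing vertices by intervals.

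### 2.3 Random Graph Models

**Definition 4.** A *graph process* is a random graph $\widetilde G$, with vertices labeled in $\mathbb N$ and carrying distinct birth times $t_v>0$, such that the subgraph $\widetilde G_t$ induced by $\{v:t_v\le t\}$ has finitely many edges for every $t$. Deleting the isolated vertices of $\widetilde G_t$ gives a finite graph $G_t$. The *adjacency measure* of the process is

$$
\xi=\sum_{(u,v):\,uv\in E(\widetilde G)}\delta_{(t_u,t_v)}.
$$

Two random families of graphs are *equal in law up to relabeling* if they can be coupled so that, almost surely, a single bijection of vertex sets carries one family to the other at all times.

Let $W$ be a $[0,1]$-valued graphon over $(S,\mu)$, and let $\Gamma$ be a Poisson process on $\mathbb R_+\times S$ with intensity $dt\otimes\mu$. Given $\Gamma$, join distinct points $(s,x)$ and $(t,y)$ independently with probability $W(x,y)$. The first coordinates are the birth times, and they are almost surely distinct. By (2), $\mathbb E\,e(\widetilde G_t)=t^2\|W\|_1/2<\infty$. The result is the *graphon process* of $W$, and $\xi_W$ denotes its adjacency measure.

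Here is the main theorem.

**Theorem 5** (BCCH, Theorem 27). *Let $W_1,W_2$ be $[0,1]$-valued graphons, with graphon processes $\widetilde G^1,\widetilde G^2$. The following are equivalent.*

*(i) $\delta_\square(W_1,W_2)=0$.*

*(ii) Once the vertices that stay isolated forever are deleted, $(\widetilde G^1_t)_{t\ge0}$ and $(\widetilde G^2_t)_{t\ge0}$ are equal in law up to relabeling.*

*(iii) $(G^1_t)_{t\ge0}$ and $(G^2_t)_{t\ge0}$ are equal in law up to relabeling.*

The proof is completed in Appendix C. The implication from (i) to (ii) comes from the next proposition, proved in Appendix B. The implication from (iii) to (i) comes from part (i) of the theorem after it.

**Proposition 6.** *The inequality (1) holds for all $[0,1]$-valued graphons $W_1,W_2$ and all symmetric Borel sets $B\subseteq\mathbb R_+^2$ of finite area.*

**Theorem 7** (BCCH, Theorem 28). *Let $W$ be a $[0,1]$-valued graphon over $(S,\mu)$.*

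*(i) Almost surely, as $t\to\infty$, its graphon process satisfies*

$$
\delta_\square(G_t^{[t]},W)\to0\qquad\text{and}\qquad\delta^s_\square(\widetilde G_t,W)=\delta^s_\square(G_t,W)\to0.
$$

*(ii) Suppose $\|W\|_1>0$, and let $S_n\uparrow S$ with $0<\mu(S_n)<\infty$. Choose independent features $x_n$ with laws $\mu|_{S_n}/\mu(S_n)$, and given these, join $i\ne j$ independently with probability $W(x_i,x_j)$. Let $H_n$ be the graph induced on $\{1,\dots,n\}$. Then $\delta^s_\square(H_n,W)\to0$ almost surely if and only if $\sum_n\mu(S_n)^{-1}=\infty$.*

### 2.4 Graph Convergence and Exchangeability

**Definition 8.** A uniformly bounded family of graphons has *uniformly regular tails* if for each $\varepsilon>0$ there is an $M$ such that every member $W$, over its own space $(S,\mu)$, admits a set $A$ with $\mu(A)\le M$ and $\|W-W\mathbf 1_{A\times A}\|_1<\varepsilon$. A family of graphs with finitely many edges has this property if their stretched versions do.

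For graphs, the condition says that for each $\varepsilon$ there is an $M$ such that, in every member $G$, some set of at most $M\sqrt{e(G)}$ vertices spans at least $(1-\varepsilon)e(G)$ edges. BCCH represent vertices by intervals and so permit fractions of vertices. The rounding inequality (7) below shows that this gives the same condition.

**Theorem 9** (BCCH, Theorem 15). *Let $(W_n)$ be a uniformly bounded sequence of graphons.*

*(i) If it has uniformly regular tails, then a subsequence converges in $\delta_\square$ to a graphon over $\mathbb R_+$. The limit can be taken $[0,1]$-valued if all the $W_n$ are.*

*(ii) If it is $\delta_\square$-Cauchy and all the $W_n$ are non-negative, then it has uniformly regular tails.*

An adjacency measure $\xi$ is *jointly exchangeable* if, for every $h>0$ and every permutation $\sigma$ of $\mathbb N$, the arrays $(\xi(I_i\times I_j))_{i,j}$ and $(\xi(I_{\sigma(i)}\times I_{\sigma(j)}))_{i,j}$ have the same law, where $I_k=((k-1)h,kh]$.

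**Theorem 10** (BCCH, Theorem 26). *For a graph process as in Definition 4, the following are equivalent.*

*(i) Its adjacency measure is jointly exchangeable, and $(\widetilde G_t)_{t\ge0}$ almost surely has uniformly regular tails.*

*(ii) There are an $\mathbb R_+$-valued random variable $\alpha$ and $[0,1]$-valued graphons $W_a$ over $\mathbb R_+$ such that, given $\alpha$, the process has the law of the graphon process of $W_\alpha$, up to relabeling and vertices that stay isolated forever.*

*The map $a\mapsto W_a\in L^1(\mathbb R_+^2)$ can be taken Borel.*

To find $W_\alpha$, we show that $e(G_n)/n^2$ cannot tend to infinity and take a subsequential limit of $G_n^{[n]}$ by Theorem 9. Proposition 6 then identifies the law that this limit generates.

## Appendix A. Cut Metric

Let $W^\phi$ be a copy of $W$ on $(\Omega,\nu)$. The images under $\phi$ of measures below $\nu$ are exactly the measures below $\mu$, since $f\mu$ is the image of $(f\circ\phi)\nu|_D$. By (3), passing to a copy preserves the cut norm. It also preserves the integral and the $L^1$ norm, and a copy of a copy is a copy.

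A *step function* is a graphon that is constant on each $B_i\times B_j$ and zero elsewhere, where the *steps* $B_1,\dots,B_k$ are disjoint sets of finite measure. Null steps may be discarded. Since rectangles generate the product $\sigma$-algebra, every graphon is an $L^1$ limit of step functions. These can be taken $[0,1]$-valued if the graphon is.

**Proof of Proposition 3.** Denote the right side of (4) by $d(W_1,W_2)$. We first prove the triangle inequality for $d$.

Take copies $W_1',W_2^\phi$ on $(\Omega,\nu)$ and copies $W_2^\psi,W_3'$ on $(\Omega',\nu')$. Choose a step function $U$ with $\|U-W_2\|_1<\varepsilon$, whose steps have measures $m_1,\dots,m_k>0$. Let $\Omega_j$ and $\Omega'_j$ be the preimages of the $j$th step, and let $\Omega_0$ and $\Omega_0'$ be the remainders of the two spaces. Form

$$
\Omega_0\ \sqcup\ \Omega_0'\ \sqcup\ \bigsqcup_{j=1}^k\big(\Omega_j\times\Omega_j',\ \nu\otimes\nu'/m_j\big).
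$$

Omitting $\Omega_0'$, this space projects onto $\Omega$. Omitting $\Omega_0$, it projects onto $\Omega'$. Both projections preserve measure, and the resulting copies of $U^\phi$ and $U^\psi$ coincide. Hence

$$
\begin{aligned}
d(W_1,W_3)&\le\|W_1'-U^\phi\|_\square+\|U^\psi-W_3'\|_\square\\
&\le\|W_1'-W_2^\phi\|_\square+\|W_2^\psi-W_3'\|_\square+2\varepsilon.
\end{aligned}
$$

So $d$ is a pseudometric. Trivial extensions are copies, and therefore do not change $d$.

It remains to prove $d=\delta_\square$ when the total masses agree. Every coupling gives a pair of copies, so $d\le\delta_\square$. Conversely, take copies on $(\Omega,\nu)$ given by maps $\phi_i\colon D_i\to S_i$.

At a cost of $2\varepsilon$ in the cut norm, we may assume $\nu(D_1\cap D_2)<\infty$. Indeed, choose $F$ of finite measure such that both copies have $L^1$ norm less than $\varepsilon$ off $F\times F$. Replace $\Omega\setminus F$ by two disjoint duplicates, using only $\phi_1$ on the first and only $\phi_2$ on the second. The difference of the copies is unchanged on $F\times F$ and has $L^1$ norm less than $2\varepsilon$ elsewhere.

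The sets $E_1=D_1\setminus D_2$ and $E_2=D_2\setminus D_1$ now have equal measure, so they have a coupling $\gamma$. Let

$$
(\Omega^*,\nu^*)=(D_1\cap D_2,\nu)\sqcup(E_1\times E_2,\gamma).
$$

Each $\phi_i$ induces a measure-preserving map $\phi_i^*$ from all of $\Omega^*$ to $S_i$. Given a measure below $\nu^*$, replace its part on $E_1\times E_2$ by the sum of the two marginals of that part. The result is a measure below $\nu$ with the same images in $S_1$ and in $S_2$. By (3),

$$
\|W_1^{\phi_1^*}-W_2^{\phi_2^*}\|_\square\le\|W_1^{\phi_1}-W_2^{\phi_2}\|_\square.
$$

The image of $\nu^*$ under $(\phi_1^*,\phi_2^*)$ is a coupling of $\mu_1$ and $\mu_2$ that realizes the left side. Thus $\delta_\square\le d$. ∎

**Lemma 11.** *The following hold for all graphons.*

*(a) $|\int W_1-\int W_2|\le\delta_\square(W_1,W_2)$. Over a common space, $\delta_\square(W_1,W_2)\le\|W_1-W_2\|_1$.*

*(b) Replacing $\mu$ by a measure $\mu'\le\mu$ moves $W$ by at most $\|W\|_{1,\mu}-\|W\|_{1,\mu'}$ in $\delta_\square$. In particular, a step function with $k$ steps depends continuously on its values and on the measures of its steps.*

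*(c) If $W,W'\ge0$ and $\|W\|_1>0$, then $\delta^s_\square(W',W)\le2\delta_\square(W',W)/\|W\|_1$.*

**Proof.** Part (a) is immediate from (4).

For (b), write $\mu'=f\mu$ and consider $(S,f\mu)\sqcup(S,(1-f)\mu)$. The whole space carries a copy of the old graphon, and its first part carries a copy of the new one. Their $L^1$ distance is the stated bound. A step function is a copy of a matrix over a finite measure space, and two measures on that space can each be compared with their minimum.

For (c), put $a=\|W\|_1^{1/2}$, $b=\|W'\|_1^{1/2}$, and $\delta=\delta_\square(W',W)$. If $b=0$, the stretched distance is $1$ and $\delta=a^2$. Otherwise, (a) and (b) give $\delta_\square(W'^{[b]},W'^{[a]})\le|1-b^2/a^2|\le\delta/a^2$, while $\delta_\square(W'^{[a]},W^{[a]})=\delta/a^2$. ∎

## Appendix B. Void Probabilities

**Proof of Proposition 6.** Passing to a copy $W^\phi$ does not change the law of $\xi_W$. Points with features outside the domain of $\phi$ are isolated, and $\phi$ maps the others to a Poisson process of the correct intensity. By (4), it therefore suffices to treat two graphons over the same space $(S,\mu)$ and to prove (1) with $\|W_2-W_1\|_\square$ in place of the cut distance.

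Let $m=dt\otimes\mu$. For $u=(s,x)$, $v=(t,y)$, and $\theta\in[0,1]$, set

$$
K_\theta(u,v)=\mathbf 1_B(s,t)\big((1-\theta)W_1+\theta W_2\big)(x,y),\qquad \Delta=K_1-K_0,
$$

and define the $[0,1]$-valued quantities

$$
Z_\theta(\Gamma)=\prod_{\{u,v\}\subseteq\Gamma}\big(1-K_\theta(u,v)\big),\qquad f_\theta(u,\Gamma)=\prod_{w\in\Gamma}\big(1-K_\theta(u,w)\big).
$$

The first product is over unordered pairs of distinct points. The two void probabilities are $\mathbb EZ_0(\Gamma)$ and $\mathbb EZ_1(\Gamma)$.

Writing $\Gamma_{uv}=\Gamma\setminus\{u,v\}$, the product rule gives

$$
Z_0(\Gamma)-Z_1(\Gamma)=\frac12\int_0^1\sum_{u\ne v\in\Gamma}\Delta(u,v)\,Z_\theta(\Gamma_{uv})\,f_\theta(u,\Gamma_{uv})\,f_\theta(v,\Gamma_{uv})\,d\theta. \tag{5}
$$

For finite $\Gamma$ this is the fundamental theorem of calculus. In general, $\sum_{u\ne v}|\Delta(u,v)|$ has finite mean $|B|\,\|W_2-W_1\|_1$ by (2). So (5) holds almost surely, by exhausting $\Gamma$ with finite sets and using dominated convergence.

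The same bound allows us to take expectations and apply (2):

$$
\mathbb EZ_0-\mathbb EZ_1=\frac12\int_0^1\mathbb E\Big[Z_\theta(\Gamma)\iint\Delta(u,v)f_\theta(u,\Gamma)f_\theta(v,\Gamma)\,dm(u)\,dm(v)\Big]d\theta.
$$

Fix $\theta$, $\Gamma$, and the times $(s,t)\in B$. By (3), the integral over the two features is at most $\|W_2-W_1\|_\square$ in absolute value. Integrating over $B$ and using $0\le Z_\theta\le1$ proves the claim. ∎

A *dyadic interval* is a set $((k-1)2^{-j},k2^{-j}]$ with integers $k\ge1$ and $j\ge0$. A *dyadic square* is a product of two dyadic intervals of equal length. Let $\mathcal D$ be the countable family of symmetric finite unions of dyadic squares. The next lemma is a case of Rényi's theorem (see Last and Penrose, 2017, Chapter 6).

**Lemma 12.** *The law of an adjacency measure $\xi$ is determined by the numbers $\mathbb P(\xi(B)=0)$ for $B\in\mathcal D$.*

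**Proof.** The events $\{\xi(B)=0\}$ are closed under intersection, so it suffices to show that they generate the $\sigma$-algebra. By symmetry they include $\{\xi(Q)=0\}$ for every dyadic square $Q$. Since $\xi$ is locally finite and consists of unit atoms, $\xi(Q)$ is the limit, as $j\to\infty$, of the number of occupied subsquares of side $2^{-j}$. The counts $\xi(Q)$ generate the $\sigma$-algebra. ∎

## Appendix C. Convergence and Identifiability of Graphon Processes

**Proof of Theorem 7(i).** The case $\|W\|_1=0$ is trivial. Otherwise, by Lemma 11(c), it suffices to show that $\delta_\square(G_t^{[t]},W)\to0$ almost surely.

First let $W$ be a step function. List the points whose features lie in its steps in order of birth, and call their features $x_1,x_2,\dots$. Let $A_n$ be the adjacency matrix of the first $n$ of these points, and let $P_n=(W(x_i,x_j))_{i,j\le n}$.

Condition on $\Gamma$ and fix $X,Y\subseteq\{1,\dots,n\}$. The sum of the off-diagonal entries of $A_n-P_n$ over $X\times Y$ consists of at most $n^2/2$ independent centered terms, each lying in an interval of length $2$. By Hoeffding's inequality, it exceeds $2n^{3/2}$ in absolute value with probability at most $2e^{-4n}$. There are $4^n$ choices of $(X,Y)$, so by the Borel–Cantelli lemma, almost surely

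$$
\|A_n-P_n\|_\square\le2n^{3/2}+n\quad\text{for all large }n,
$$

where the norm refers to counting measure.

By time $t$, a number $n=O(t)$ of these points have been born. Hence $\delta_\square(G_t^{[t]},P_n^{[t]})=O(t^{-1/2})$. Now $P_n^{[t]}$ is a step function with the same values as $W$, and the measures of its steps converge to those of $W$ by the strong law for Poisson processes. Lemma 11(b) settles this case.

For general $W$, take a $[0,1]$-valued step function $U$ over the same space. Build both processes from the same $\Gamma$ and the same independent uniform variable for each pair of points, joining a pair when its variable is below the value of the graphon. Let $Y_t$ be $t^{-2}$ times the number of ordered pairs born by time $t$ that are adjacent in exactly one of the two graphs. By Lemma 11(a) and (2),

$$
\delta_\square\big(G_t(W)^{[t]},G_t(U)^{[t]}\big)\le Y_t,\qquad\mathbb EY_t=\|W-U\|_1.
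$$

The points born by time $n+1$ can be generated by giving independent uniform times in $[0,n+1]$ to a Poisson process of features. Condition on everything except these times. This determines $Y_{n+1},Y_{n+2},\dots$, and each pair counted at time $n+1$ is counted at time $n$ with probability $n^2/(n+1)^2$. Therefore

$$
\mathbb E[Y_n\mid Y_{n+1},Y_{n+2},\dots]=Y_{n+1}.
$$

So $Y_n$ converges almost surely to a limit $Y^U$ with mean $\|W-U\|_1$. Since $t^2Y_t$ is non-decreasing, the convergence holds along real $t$ too. Together with the step function case, this gives

$$
\limsup_{t\to\infty}\delta_\square(G_t(W)^{[t]},W)\le Y^U+\|W-U\|_1\quad\text{almost surely}.
$$

Choose $U_k$ with $\sum_k\|W-U_k\|_1<\infty$. Then $\sum_kY^{U_k}$ has finite mean, so the right side tends to zero almost surely along this sequence. ∎

**Proof of Theorem 5.** Assume (i). By Proposition 6 and Lemma 12, $\xi_{W_1}$ and $\xi_{W_2}$ have the same law. Sample $\xi$ from this law, and then sample each labeled process from its conditional law given $\xi$. These conditional laws exist because the birth times and edges of a graph labeled in $\mathbb N$ form an element of a standard Borel space. Matching vertices with equal birth times now identifies the two processes, apart from vertices that stay isolated forever. This is (ii).

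Deleting the isolated vertices at each time shows that (ii) implies (iii).

Assume (iii), and fix $\varepsilon>0$. By Theorem 7(i), there is a $t$ such that each of the events $\delta_\square((G_t^i)^{[t]},W_i)<\varepsilon$, for $i=1,2$, has probability greater than $1/2$. The isomorphism types of $G^1_t$ and $G^2_t$ have the same law, so some finite graph satisfies both inequalities. Hence $\delta_\square(W_1,W_2)<2\varepsilon$, and (i) follows. ∎

## Appendix D. The Sequential Random Graph Model

Theorem 7(i) and Lemma 11(a) show that the graphon process of any $[0,1]$-valued graphon $W$ satisfies

$$
2e(G_t)/t^2\to\|W\|_1\quad\text{almost surely}. \tag{6}
$$

**Proof of Theorem 7(ii).** Put $\tau_0=0$. Select the first point of $\Gamma$ born after $\tau_{n-1}$ with feature in $S_n$, and let $\tau_n$ be its birth time. By the strong Markov property, the selected points induce graphs with the joint law of $(H_n)$. The increments $\tau_n-\tau_{n-1}$ are independent exponential variables with means $\mu(S_n)^{-1}$. Let $\tau_\infty=\lim_n\tau_n$.

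Suppose the series diverges. Then $\mathbb Ee^{-\tau_\infty}=\prod_n(1+\mu(S_n)^{-1})^{-1}=0$, so $\tau_n\to\infty$ almost surely.

Fix $N$. Every point born after $\tau_N$ with feature in $S_N$ is selected, and only finitely many such points are born earlier. So among the edges of $G_{\tau_n}$ with both features in $S_N$, only $O(\tau_n)$ are missing from $H_n$. The other edges form the graphon process of $W-W\mathbf 1_{S_N\times S_N}$. By (6), almost surely

$$
\limsup_n\delta_\square\big(H_n^{[\tau_n]},G_{\tau_n}^{[\tau_n]}\big)\le\|W-W\mathbf 1_{S_N\times S_N}\|_1.
$$

Let $N\to\infty$, and apply Theorem 7(i) and Lemma 11(c) to get $\delta^s_\square(H_n,W)\to0$.

Now suppose that the series converges and that $\delta^s_\square(H_n,W)\to0$ almost surely. Since $\mathbb E\tau_\infty<\infty$, the edge set of $H_n$ is eventually constant. So $\delta^s_\square(F,W)=0$ for some finite graph $F$, say with $k$ vertices. Edgeless graphs have stretched distance $1$ from $W$. Hence $F$ has an edge, and $\delta_\square(F^{[c]},W)=0$ for some $c>0$.

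By Theorem 5, the graph $\widetilde G$ generated by $W$ shares two almost sure properties with the one generated by $F^{[c]}$. Only finitely many of its non-isolated vertices are born by time $1$, and it is $k$-colorable.

Let $A=\{x:\int W(x,y)\,d\mu(y)>0\}$. Every point with feature in $A$ almost surely acquires a neighbor, so the first property gives $\mu(A)<\infty$. Choose $N$ with $\sum_{n>N}\mu(A)/\mu(S_n)<1$. With positive probability, $x_n\notin A$ for all $n>N$, and these vertices are then almost surely isolated.

By the second property, among the first $kN$ points of $\Gamma$ with features in $S_1$, some $N$ span no edge. By symmetry, $N$ vertices with independent features of law $\mu|_{S_1}/\mu(S_1)$ span no edge with positive probability. Conditioning on $x_1,\dots,x_N\in S_1$ shows that $H_N$ is edgeless with positive probability.

The graph $H_N$ is independent of $(x_n)_{n>N}$. So with positive probability every $H_n$ is edgeless, which contradicts the assumed convergence. ∎

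## Appendix E. Compactness

**Proof of Theorem 9(i).** Let $|W_n|\le C$. We first show that the sequence is totally bounded. Fix $\varepsilon$, and take $M$ and $A$ from Definition 8 for a member $W$. For a finite partition $\mathcal P$ of $A$, let $W_{\mathcal P}$ be the step function obtained by averaging $W$ over products of parts.

Suppose that $\|W\mathbf 1_{A\times A}-W_{\mathcal P}\|_\square>\varepsilon$, as witnessed by $X,Y\subseteq A$. Refine $\mathcal P$ by these two sets to get $\mathcal Q$. Then

$$
\varepsilon<\Big|\int_{X\times Y}(W_{\mathcal Q}-W_{\mathcal P})\Big|\le M\|W_{\mathcal Q}-W_{\mathcal P}\|_2,
$$

so orthogonality gives $\|W_{\mathcal Q}\|_2^2>\|W_{\mathcal P}\|_2^2+\varepsilon^2/M^2$. These squared norms never exceed $C^2M^2$. Starting from $\{A\}$, we must therefore stop after at most $C^2M^4/\varepsilon^2$ refinements.

Thus every $W_n$ is within $2\varepsilon$ of a step function with a bounded number of steps, each of measure at most $M$, and with values in $[-C,C]$. By Lemma 11(b), such step functions form a compact set. This proves total boundedness.

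Consequently there are a subsequence $(W_{n_k})$ and step functions $V_k$, obtained by averaging as above, such that

$$
\delta_\square(W_{n_k},V_k)\to0,\qquad\delta_\square(V_k,V_{k+1})<2^{-k}.
$$

They satisfy $|V_k|\le C$ and $\|V_k\|_1\le\sup_n\|W_n\|_1\le CM^2+\varepsilon$.

We now move the $V_k$ to $\mathbb R_+$ one at a time, keeping their values and step measures, so that $\|V_k-V_{k+1}\|_\square<2^{-k}$. Suppose $V_k$ has been given bounded steps $I_1,\dots,I_r\subseteq\mathbb R_+$. Choose copies of $V_k$ and $V_{k+1}$ on some $(\Omega,\nu)$ that differ by less than $2^{-k}$ in cut norm. Call their steps $A_1,\dots,A_r$ and $B_1,\dots,B_s$, with remainders $A_0$ and $B_0$.

For $(i,j)\ne(0,0)$, choose disjoint bounded sets $I_{ij}\subseteq\mathbb R_+$ of measure $\nu(A_i\cap B_j)$, such that $I_{i0},\dots,I_{is}$ partition $I_i$ when $i\ge1$. Give $V_{k+1}$ the steps $\bigcup_iI_{ij}$ for $j\ge1$. The differences on $\mathbb R_+$ and on $\Omega$ are copies of the same finite matrix, so their cut norms agree.

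The sequence $(V_k)$ is bounded in $L^2(\mathbb R_+^2)$, so a subsequence has a weak limit $V$. Symmetry, pointwise bounds, and the $L^1$ bound define closed convex sets, so they pass to $V$. For bounded $X,Y$, weak convergence gives

$$
\Big|\int_{X\times Y}(V-V_k)\Big|\le\sum_{j\ge k}2^{-j}.
$$

By integrability this holds for all $X,Y$. Hence $\|V-V_k\|_\square\to0$ and $\delta_\square(W_{n_k},V)\to0$. ∎

The converse uses a rounding inequality. If $W\ge0$, $f\colon S\to[0,1]$, and $A=\{f>1/2\}$, then $1-f(x)f(y)\ge1/2$ off $A\times A$. Hence

$$
\mu(A)\le2\int f\,d\mu,\qquad\|W-W\mathbf 1_{A\times A}\|_1\le2\iint W(x,y)\big(1-f(x)f(y)\big)\,d\mu\,d\mu. \tag{7}
$$

**Proof of Theorem 9(ii).** Let $W_n$ be defined over $(S_n,\mu_n)$. Choose $N$ with $\delta_\square(W_n,W_N)<\varepsilon$ for $n\ge N$, and a set $A\subseteq S_N$ of finite measure $M$ with $\int_{A\times A}W_N>\|W_N\|_1-\varepsilon$.

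For $n\ge N$, take copies of $W_N$ and $W_n$ that differ by less than $\varepsilon$ in cut norm. Restrict their common measure to the preimage of $A$ and push it to $S_n$. This gives a measure $f\mu_n\le\mu_n$ of mass at most $M$, with

$$
\iint W_n(x,y)f(x)f(y)\,d\mu_n\,d\mu_n>\|W_N\|_1-2\varepsilon>\|W_n\|_1-3\varepsilon.
$$

By (7), there is a set of measure at most $2M$ off whose square $W_n$ has integral less than $6\varepsilon$. Enlarging $M$ covers the finitely many $n<N$. ∎

## Appendix F. Exchangeability

Let $\xi$ be a jointly exchangeable adjacency measure. A *dyadic permutation* of $(0,n]$ rearranges its dyadic intervals of some fixed length by translations and fixes $(n,\infty)$. It also permutes the dyadic intervals of every smaller length. Applied to both coordinates, it therefore preserves the law of $\xi$.

Let $\mathcal F_n$ consist of the events $\{\xi\in H\}$ with $H$ measurable and invariant under all dyadic permutations of $(0,n]$. These $\sigma$-algebras decrease to a limit $\mathcal F_\infty$. The isomorphism type of $G_n$ is $\mathcal F_n$-measurable.

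Let $q_n(B,r)$ be the probability, with $G_n$ held fixed, that giving its vertices new independent uniform times in $(0,n]$ produces an adjacency measure with at most $r$ points in $B$.

**Lemma 13.** *If $B\in\mathcal D$ and $B\subseteq(0,n]^2$, then $\mathbb P(\xi(B)\le r\mid\mathcal F_n)=q_n(B,r)$.*

**Proof.** Let $\sigma_j$ be a uniformly random permutation of the dyadic intervals of length $2^{-j}$ in $(0,n]$, independent of $\xi$. For $F\in\mathcal F_n$, invariance gives

$$
\mathbb P\big(F\cap\{\xi(B)\le r\}\big)=\mathbb E\big[\mathbf 1_F\,\mathbb P\big((\sigma_j\xi)(B)\le r\mid\xi\big)\big].
$$

For large $j$, the finitely many vertices of $G_n$ occupy distinct intervals, and $(\sigma_j\xi)(B)$ depends only on the intervals to which they are sent. These form a uniform sample without replacement, whose total variation distance from a sample with replacement tends to zero. So the inner probability tends to $q_n(B,r)$, which is $\mathcal F_n$-measurable. Dominated convergence finishes the proof. ∎

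To make $a\mapsto W_a$ measurable we use the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1): a continuous map between Polish spaces has a universally measurable right inverse on its range.

**Proof of Theorem 10.** Assume (ii). By conditioning, we may take the graphon $W$ to be deterministic. Permuting time intervals preserves $dt\otimes\mu$, so $\xi_W$ is jointly exchangeable. The graph $G_t$ changes only finitely often in bounded time. By Theorem 7(i), its successive values form either a finite family or a $\delta^s_\square$-Cauchy sequence. Theorem 9(ii) gives uniformly regular tails.

Assume (i). We first show that the event $L=\{e(G_n)/n^2\to\infty\}$, which belongs to $\mathcal F_\infty$, is null. Fix a realization in $L$ with uniformly regular tails. There is an $M$ such that each $G_n$ has a vertex set $A_n$ spanning $e_n\ge e(G_n)/2$ edges, with $|A_n|\le M\sqrt{e_n}$.

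Give the vertices independent uniform times in $(0,n]$, and let $X_n$ count those of the $e_n$ edges that have both times in $(0,1]$. Then $\mathbb EX_n=e_n/n^2\to\infty$. Each of these edges meets at most $2|A_n|$ others, so

$$
\operatorname{Var}X_n\le\frac{e_n}{n^2}+\frac{2e_n|A_n|}{n^3}\le\mathbb EX_n+2M(\mathbb EX_n)^{3/2}.
$$

By Chebyshev's inequality, $q_n((0,1]^2,r)\to0$ almost surely on $L$, for every $r$. Lemma 13 then gives $\mathbb P(L\cap\{\xi((0,1]^2)\le r\})=0$. Since $\xi$ is locally finite, $\mathbb P(L)=0$.

Next, let $\mathscr W$ be the closed set of $[0,1]$-valued graphons in $L^1(\mathbb R_+^2)$. Define elements of $[0,1]^{\mathcal D}$ by

$$
p(W)=\big(\mathbb P(\xi_W(B)=0)\big)_{B\in\mathcal D},\qquad\alpha=\big(\mathbb P(\xi(B)=0\mid\mathcal F_\infty)\big)_{B\in\mathcal D}.
$$

By Lemma 13 and reverse martingale convergence, almost surely $q_n(B,0)\to\alpha_B$ for all $B\in\mathcal D$. Fix a realization outside $L$ for which this holds and the tails are uniformly regular. We claim that $\alpha\in p(\mathscr W)$.

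Along a subsequence, $e(G_n)\le Cn^2$ for some $C$. A set of at most $M\sqrt{e(G_n)}$ vertices then has measure at most $M\sqrt C$ in $G_n^{[n]}$, and $\varepsilon e(G_n)$ edges contribute at most $2C\varepsilon$ to its integral. So these graphons have uniformly regular tails. By Theorem 9(i), a further subsequence converges to some $W\in\mathscr W$. Along it, Proposition 6 gives $p(G_n^{[n]})\to p(W)$ coordinatewise.

We compare $p(G_n^{[n]})_B$ with $q_n(B,0)$. Let $B\subseteq(0,T]^2$ and $\rho=T/n\le1$. In the experiment defining $q_n$, call a vertex $v$ *active* if its new time is at most $T$. This has probability $\rho$. In the graphon process of $G_n^{[n]}$, the number $N_v$ of points with feature $v$ born by time $T$ is Poisson with mean $\rho$.

Since $1-e^{-\rho}\le\rho$, we can couple the two experiments, independently over $v$, so that $N_v\ge1$ implies that $v$ is active, and the two times agree when $N_v=1$. A vertex is then active with $N_v\ne1$ with probability $\rho-\rho e^{-\rho}\le\rho^2$. The adjacency measures agree on $(0,T]^2$ unless such a vertex has an active neighbor. Hence

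$$
\big|q_n(B,0)-p(G_n^{[n]})_B\big|\le2e(G_n)\rho^3\le2CT^3/n.
$$

It follows that $\alpha=p(W)$, as claimed.

By Proposition 6, $p$ is continuous on the Polish space $\mathscr W$. Take a universally measurable right inverse, and modify it on a set that is null for the law of $\alpha$. This gives a Borel map $a\mapsto W_a$ with $p(W_\alpha)=\alpha$ almost surely. Since $\alpha$ is $\mathcal F_\infty$-measurable, almost surely

$$
\mathbb P(\xi(B)=0\mid\alpha)=\alpha_B=p(W_\alpha)_B\quad\text{for all }B\in\mathcal D.
$$

By Lemma 12, the conditional law of $\xi$ given $\alpha$ is that of $\xi_{W_\alpha}$. As in the proof of Theorem 5, this identifies the process up to relabeling and vertices that stay isolated forever. Encoding $\alpha$ by a Borel isomorphism $[0,1]^{\mathcal D}\to\mathbb R_+$ gives (ii). ∎
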